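# Symmetric Tensor Unfolding at the Critical Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the unfolding estimator for the spiked tensor $\mathsf X=\lambda\,\mathbf v^{\otimes p}+\mathsf Z$ with symmetric Gaussian noise. Szwagier, Mai and Goulart (2026) found the first-order limits of the leading eigenvalue and overlap for the square unfolding at even order. We treat every order and every unfolding, and resolve the transition at the scale of its fluctuations. If $N$ is the short dimension of the symmetric unfolding, the transition takes place in a window of relative width $N^{-1/3}$ around an explicit threshold. Below the window, the eigenvalue and the overlap have independent Tracy–Widom and chi-square limits. Inside it, their joint limit is given by the Airy–Green function. At a fixed distance above it, the eigenvalue is Gaussian, and for square unfoldings its variance differs from that of the spiked GOE. As consequences, we prove the conjecture of those authors on non-square unfoldings and the recovery half of their conjecture on recursive unfolding. We also show that the latter conjecture fails at the threshold for $p=4$.

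## 1 Introduction

This paper concerns the spiked model
$$
\mathsf X:=\lambda\,\mathbf v^{\otimes p}+\mathsf Z,\qquad \mathsf Z:=\frac1{p!}\sqrt{\frac pn}\sum_{\pi\in\mathfrak S_p}\mathsf G^\pi, \tag{1}
$$
where $\lambda\ge0$, $\mathbf v\in\mathbb S^{n-1}$, and $\mathsf G$ has independent standard Gaussian entries. The law of $\mathsf Z$ is the Gaussian Orthogonal Tensor Ensemble (GOTE). The unfolding algorithm reshapes $\mathsf X$ into an $n^k\times n^{p-k}$ matrix and extracts its leading eigenvector or singular vector. We determine the behavior of this algorithm for fixed $p$ and $k$ as $n\to\infty$, in particular when $\lambda$ is close to its threshold.

### 1.1 Motivation

Unfolding is the basic spectral method for Tensor PCA (Montanari and Richard, 2014). First-order limits locate its threshold. They do not give the width of the transition, nor the level and power of a test based on the leading eigenvalue. They also do not say how fast the overlap vanishes at the threshold. This last question matters because a second unfolding can turn a vanishing overlap into exact recovery.

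### 1.2 State of the Art

For noise with independent entries, sharp thresholds and overlaps are known for all unfoldings (Ben Arous et al., 2023; Feldman, 2023; Feldman and Donoho, 2023). For model (1), Szwagier et al. (2026) prove the first-order transition when $k=p/2$. They conjecture the overlaps for $k<p/2$ (their Appendix E) and a jump from null to exact recovery for recursive unfolding (their Appendix D).

The strongest applicable general result that we know is due to Bandeira et al. (2024). Combined with Lemma 1 below, their Theorem 3.1 gives the square transition with errors $N^{-1/4}$ for the eigenvalue and $N^{-1/8}$ for the overlap, up to logarithms. For non-square unfoldings with $k\le p/3$, which includes $p=3$, the error in their spectral comparison exceeds the width of the bulk. Global spectral laws for related models appear in Schenker and Schulz-Baldes (2005), Dartois et al. (2023) and Bandeira et al. (2026).

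Much finer results exist for classical spiked matrices. These include the critical eigenvalue laws (Baik et al., 2005; Bloemendal and Virág, 2013) and sharp outlier estimates (Knowles and Yin, 2013). Bykhovskaya et al. (2025) describe the critical eigenvalue through the Airy–Green function, and Bao and Wang (2022) and Bao et al. (2026) obtain the critical overlap.

These results do not cover (1), where a typical entry is repeated in many unrelated rows and columns. The local law of Alt (2015) allows one particular extra symmetry. Edge universality for correlated matrices (Alt et al., 2020) assumes a lower bound on the covariance, whereas here the covariance is singular for $p\ge3$.

### 1.3 Contributions

For all $p\ge2$ and $1\le k\le p/2$, we prove the following.

- An entrywise deterministic equivalent holds down to the scale $N^{-1+\delta}$ (Theorem 5).
- The phase transition holds with errors $N^{-2/3}$ for the eigenvalue and $N^{-1/3}$ for the overlap at the threshold, and $N^{-1/2}$ for both at a fixed distance above it (Theorem 6). This includes the conjectured formulas for non-square unfoldings.
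- There are explicit limit laws below, inside and above the critical window (Theorem 7).
- Recursive unfolding recovers $\mathbf v$ exactly above the threshold, and also at the threshold when $k=2$ (Theorem 8).

The Airy-type limits are those of the classical models. Our work is to reach them under tensor symmetry. For eigenvalues, we verify the loop equation criterion of Bourgade and Huang (2026), as Ma et al. (2026) did for sample covariance matrices. The key input is a decorrelation estimate for resolvent entries, which removes the extra terms created by symmetry. For eigenvectors, the noise is only invariant under $O(n)$, not $O(N)$. We randomize $\mathbf v$, so that overlaps become Wiener chaoses, and apply the fourth moment theorem.

Section 2 sets up the notation and tools, Section 3 states the results, and Section 4 lists what remains open. The proofs are in Appendix A, except for recursive unfolding, which is treated in Appendix B.

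## 2 Preliminaries

### 2.1 Notation

We fix $1\le k\le\ell:=p-k$. The unfolding is *square* if $k=\ell$ and *long* if $k<\ell$. We set $\chi:=1$ in the first case and $\chi:=2$ in the second. Let $\mathcal I_j$ be the set of multisets of $j$ letters from $[n]$, and let
$$
n_j:=\#\mathcal I_j=\binom{n+j-1}{j},\qquad N:=n_k,\qquad \phi:=n_\ell/N,\qquad z_+:=1+\sqrt\phi .
$$
Thus $\phi=1$ in the square case and $\phi\gtrsim n$ in the long case. For a multiset $a$, we write $|a|$ for its size, $a_i$ for the multiplicity of the letter $i$, and $\#a$ for its number of distinct orderings. The multiset union is $a\sqcup b$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-C})$ for every $C$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le N^\varepsilon B$ w.o.p. for every $\varepsilon>0$, uniformly in the parameters. By Borel–Cantelli, such bounds hold almost surely for large $n$. Convergence in law is denoted by $\Rightarrow$.

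### 2.2 Symmetric Tensors and Unfolding

The normalized indicators of permutation orbits form an orthonormal basis of $\mathrm{Sym}^j(\mathbb R^n)$, indexed by $\mathcal I_j$. Let $\mathbf v^{\odot j}$ be the coordinate vector of $\mathbf v^{\otimes j}$. In these bases, the usual unfolding $\operatorname{Mat}_k(\mathsf T)$ of a symmetric tensor becomes the *symmetric unfolding* of Szwagier et al. (2026),
$$
\Phi_k(\mathsf T)_{ab}=\sqrt{\#a\,\#b}\;T_{a\sqcup b},\qquad a\in\mathcal I_k,\ b\in\mathcal I_\ell .
$$
The two matrices have the same nonzero eigenvalues or singular values, and the same overlaps. We normalize by
$$
\sigma^2:=\frac{p\,n_p}{n\,n_\ell},\qquad \mathbf Y:=\frac{\Phi_k(\mathsf Z)}{\sigma},\qquad \lambda_c:=\sigma\phi^{1/4},\qquad \tau:=\frac{\lambda}{\lambda_c}. \tag{2}
$$
Then $\lambda_c=\gamma_{p,k}\,n^{(p-2)/4}(1+O(1/n))$, with $\gamma_{p,k}:=(k!\,\ell!/(p-1)!^2)^{1/4}$.

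**Lemma 1 (Variance Profile).** *One has $Y_{ab}=\sigma_{ab}G_{a\sqcup b}$, where $(G_c)_{c\in\mathcal I_p}$ are independent standard Gaussians and*
$$
\sigma_{ab}^2=\binom{n+p-1}{k}^{-1}\prod_{i=1}^n\binom{a_i+b_i}{a_i},\qquad \sum_{a\in\mathcal I_k}\sigma_{ab}^2=1,\qquad \sum_{b\in\mathcal I_\ell}\sigma_{ab}^2=\phi. \tag{3}
$$

In particular $\sigma_{ab}^2\lesssim1/N$, and all disjoint pairs $a,b$ have the same variance $(1+O(1/n))/N$.

### 2.3 Useful Tools from Random Matrix Theory

A *Nevanlinna function* with measure $\mu$ has the form $A+B\zeta+\int\big(\frac1{t-\zeta}-\frac t{1+t^2}\big)\mu(\mathrm dt)$, with $A\in\mathbb R$ and $B\ge0$. A family of such functions that is bounded at $\mathrm i$ is precompact for locally uniform convergence on $\mathbb C\setminus\mathbb R$. This convergence implies vague convergence of the measures.

Let $\mathfrak a_1>\mathfrak a_2>\cdots$ be the Airy$_1$ point process, so that $\mathfrak a_1$ has the GOE Tracy–Widom law. We use the following case of Theorem 1.12 of Bourgade and Huang (2026).

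**Lemma 2 (Loop Equation Criterion).** *Let $\mathsf s_n(\zeta)=c_n+\sum_i(\alpha_i-\zeta)^{-1}$, with $c_n\in\mathbb R$ deterministic and finitely many random real points $\alpha_i$. Suppose that for every monomial $F=F(\mathsf s_n(\zeta_1),\dots,\mathsf s_n(\zeta_r))$, the quantity*
$$
\mathbb E\Big[\big(\mathsf s_n'(\zeta)+\mathsf s_n(\zeta)^2-\zeta\big)F+2\sum_{j=1}^r\partial_jF\sum_i\frac1{(\alpha_i-\zeta)(\alpha_i-\zeta_j)^2}\Big] \tag{4}
$$
*tends to zero, uniformly for $\zeta,\zeta_j$ in compact subsets of $\mathbb C\setminus\mathbb R$. Then $\sum_i\delta_{\alpha_i}\Rightarrow\sum_i\delta_{\mathfrak a_i}$ in the vague topology.*

For $\mathbf u\in\mathrm{Sym}^k(\mathbb R^n)$, let $I_k(\mathbf u)$ be its multiple Wiener integral with respect to a standard Gaussian vector of $\mathbb R^n$. It satisfies $\mathbb E I_k(\mathbf u)^2=k!\|\mathbf u\|^2$.

**Lemma 3 (Fourth Moment Theorem; Nualart and Peccati, 2005; Peccati and Tudor, 2005).** *Let $r$ be fixed and $\mathbf u_1,\dots,\mathbf u_r\in\mathrm{Sym}^k(\mathbb R^n)$ be orthonormal. If $\|\operatorname{Mat}_j(\mathbf u_i)\operatorname{Mat}_j(\mathbf u_i)^\top\|_{\mathrm F}\to0$ for all $i$ and $1\le j<k$, then $(I_k(\mathbf u_i)/\sqrt{k!})_{i\le r}\Rightarrow\mathcal N(0,\mathbf I_r)$.*

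The next lemma is a form of the usual moment recursion by integration by parts (see, e.g., He et al., 2018), with a random normalization.

**Lemma 4 (Self-Normalized Stein Bound).** *Let $A$ and $W$ be bounded Lipschitz functions of a Gaussian vector, with $A$ complex and $\inf W>0$. Let $\nabla$ be a complex vector field such that $\mathbb E[AF]=\mathbb E[\nabla F]$ for all bounded Lipschitz $F$. If $|\nabla A|+|\nabla\bar A|+|\nabla W|\le CW^2$ almost everywhere, then $\mathbb E|A/W|^{2j}$ is bounded in terms of $C$ and $j$ only.*

*Proof.* Taking $F=A^{j-1}\bar A^jW^{-2j}$ gives $\mathbb E|A/W|^{2j}\le2jC\,\mathbb E[|A/W|^{2j-2}+|A/W|^{2j-1}]$. Hölder's inequality concludes. ∎

Finally, let $g_1,g_2,\dots$ be independent standard Gaussians, independent of $(\mathfrak a_i)$. Let $\mathcal G$ be the random Nevanlinna function with measure $\sum_ig_i^2\delta_{\mathfrak a_i}$ such that
$$
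\mathcal G(\mathrm iH)-\sqrt{\mathrm iH}\to0\quad\text{in probability as }H\to\infty .
$$
This condition determines the coefficients $A,B$ as measurable functions of the measure. Existence follows from Proposition 11. Up to sign, $\mathcal G$ is the *Airy–Green function* of Bykhovskaya et al. (2025).

On $(\mathfrak a_1,\infty)$, the function $\mathcal G$ increases from $-\infty$ to $+\infty$. Indeed, a finite limit at $+\infty$ would force $B=0$ and $\sum_ig_i^2/(1+|\mathfrak a_i|)<\infty$, so that $\mathcal G(\mathrm iH)$ would stay bounded. For $w\in\mathbb R$, let $\mathcal T_w$ be the solution of $\mathcal G=w$ in $(\mathfrak a_1,\infty)$.

## 3 Main Results

### 3.1 Deterministic Equivalent

Let $\mathcal J:=\mathcal I_k\cup\mathcal I_\ell$. We work with the symmetric matrix indexed by $\mathcal J$ given by
$$
\mathbf M:=\mathbf Y\quad\text{(square)},\qquad \mathbf M:=\begin{pmatrix}0&\mathbf Y\\ \mathbf Y^\top&0\end{pmatrix}\quad\text{(long)}, \tag{5}
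$$
and with its resolvent $\mathbf Q(z):=(\mathbf M-z)^{-1}$, where $z=E+\mathrm i\eta$. With $s_{\rm sc}$ the Stieltjes transform of the semicircle law, put
$$
\xi:=z-\frac{\phi-1}z,\qquad m:=s_{\rm sc}(\xi),\qquad \tilde m:=-\frac1{z+m},\qquad \rho:=\operatorname{Im}m. \tag{6}
$$
Let $(m_a,\omega_a):=(m,1)$ for $a\in\mathcal I_k$ and $(m_a,\omega_a):=(\tilde m,\phi^{-1/2})$ for $a\in\mathcal I_\ell$. The two definitions agree in the square case.

**Theorem 5 (Local Deterministic Equivalent).** *Fix $\delta\in(0,1)$. Simultaneously for $a,b\in\mathcal J$ and $z$ in $\mathcal D:=\{\sqrt\phi-1\le E\le n^{2p},\ N^{-1+\delta}\le\eta\le n^{2p}\}$,*
$$
|Q_{ab}(z)-m_a\delta_{ab}|\prec\omega_a\omega_b\Psi,\qquad \Psi:=\sqrt{\frac{\rho+\eta}{N\eta}}+\frac1{N\eta}. \tag{7}
$$
*The two largest eigenvalues of $\mathbf M$ are $z_++O_\prec(N^{-2/3})$.*

### 3.2 Phase Transition

In the square case, let $(\hat\mu,\hat{\mathbf u})$ be the leading eigenpair of $\Phi_k(\mathsf X)/\sigma$. In the long case, let $(\hat\mu,\hat{\mathbf u},\hat{\mathbf u}_{\rm r})$ be its leading singular value and its left and right singular vectors. The overlap is $\hat\varpi:=\langle\hat{\mathbf u},\mathbf v^{\odot k}\rangle^2$. For $\tau\le1$, set $z_\tau:=z_+$ and $\varpi_\tau:=0$. For $\tau>1$, set
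$$
\begin{aligned}
z_\tau&:=\tau+\tau^{-1}, & \varpi_\tau&:=1-\tau^{-2} &&\text{(square)},\\
z_\tau&:=\big(1+\phi+\sqrt\phi\,(\tau^2+\tau^{-2})\big)^{1/2}, & \varpi_\tau&:=\frac{1-\tau^{-4}}{1+\tau^{-2}\phi^{-1/2}} &&\text{(long)}.
\end{aligned} \tag{8}
$$

**Theorem 6 (Phase Transition).** *Let $\tau=\tau_n$ be bounded and $\delta_\tau:=\max(\tau-1,N^{-1/3})$. Then*
$$
|\hat\mu-z_\tau|\prec\sqrt{\delta_\tau/N},\qquad |\hat\varpi-\varpi_\tau|\prec\frac1{\sqrt{N\delta_\tau}}. \tag{9}
$$
*In the long case, if instead $\lambda/(\sigma\sqrt\phi)\to\tau_{\rm r}\in(0,\infty)$, then $\langle\hat{\mathbf u}_{\rm r},\mathbf v^{\odot\ell}\rangle^2\to\tau_{\rm r}^2/(1+\tau_{\rm r}^2)$ almost surely.*

For $k=p/2$, this contains the phase transition theorem of Szwagier et al. (2026). Since $\sigma^2\phi\sim k!\,n^{\ell-1}/(p-1)!$, the long case proves both limits conjectured in their Appendix E.

### 3.3 Fluctuations

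**Theorem 7 (Limit Laws).** *Let $w_n:=N^{1/3}(\tau^\chi-1)$.*

*(a) If $w_n\to-\infty$, which includes $\lambda=0$, then*
$$
\big(\chi N^{2/3}(\hat\mu-z_+),\ N(1-\tau^\chi)^2\hat\varpi\big)\Rightarrow(\mathfrak a_1,\ g_1^2).
$$

*(b) If $w_n\to w\in\mathbb R$, then*
$$
\big(\chi N^{2/3}(\hat\mu-z_+),\ N^{1/3}\hat\varpi\big)\Rightarrow\big(\mathcal T_w,\ 1/\mathcal G'(\mathcal T_w)\big).
$$

*(c) If $\tau\to\tau_\infty\in(1,\infty)$ and $\varpi:=1-\tau_\infty^{-2\chi}$, then*
$$
\chi\sqrt N(\hat\mu-z_\tau)\Rightarrow\mathcal N\big(0,\ 2\varpi+b_{p,k}\varpi^2\big),
$$
*where $b_{p,k}:=\binom pk-2$ in the square case and $b_{p,k}:=0$ in the long case.*

The case $p=2$ is the spiked GOE. Hence $\mathcal T_w$ has the law $F_{1,-w}$ of Bloemendal and Virág (2013, Theorems 1.5 and 1.7).

**Remark (Effect of Symmetry).** The limits in (a) and (b) do not depend on $p$. In (c), the coefficient $b_{p,p/2}$ is $0$ for the GOE, $4$ for $p=4$ and $18$ for $p=6$. It comes from the large variance of the noise in the direction $\mathbf v^{\otimes p}$. Capitaine et al. (2009) found a similar sensitivity to a diagonal entry for Wigner matrices with a localized spike.

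**Remark (Exact Threshold).** In the square case,
$$
\lambda_c=\gamma_{p,k}\,n^{(p-2)/4}\Big(1+\frac{k(3k-1)}{4n}+O(n^{-2})\Big).
$$
The first-order threshold $\gamma_{p,k}n^{(p-2)/4}$ therefore corresponds to $w=0$ for $p=4$, but lies below the critical window for $p\ge8$.

### 3.4 Exact Recovery

For $k\ge2$, recursive unfolding returns a leading left singular vector $\hat{\mathbf v}\in\mathbb S^{n-1}$ of $\operatorname{Mat}_1(\hat{\mathbf u})$.

**Theorem 8 (Recursive Unfolding).** *Let $k\ge2$ and let $\tau$ be bounded. Then, w.o.p.,*
$$
\hat\varpi\,\big(1-\langle\hat{\mathbf v},\mathbf v\rangle^2\big)\lesssim n^{-3/4}.
$$
*In particular, $\langle\hat{\mathbf v},\mathbf v\rangle^2\to1$ almost surely if $\liminf\tau>1$. If $k=2$ and $w_n\to w\in\mathbb R$, the same convergence holds in probability.*

The first consequence proves the recovery half of the conjecture in Appendix D of Szwagier et al. (2026). That conjecture also predicts a vanishing overlap at $\lambda=\gamma_{p,p/2}\,n^{(p-2)/4}$. The second consequence disproves this for $p=4$.

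## 4 Discussion

At the spectral edge, every symmetric unfolding has the same limits as the spiked GOE. Symmetry affects the position of the critical window and, for square unfoldings, the variance of the outlier.

Three questions are left open. Our proofs use Gaussian noise, both for integration by parts and for rotational invariance. When $w_n\to+\infty$ with $\tau\to1$, we prove the bounds (9) but no limit law. Finally, we do not prove that recursive unfolding fails for fixed $\tau<1$.

## Appendix A. Proofs

By rotational invariance we take $\mathbf v=\mathbf e_1$, unless stated otherwise. Then $\mathbf v^{\odot k}=\mathbf e_x$ and $\mathbf v^{\odot\ell}=\mathbf e_y$, where $x\in\mathcal I_k$ and $y\in\mathcal I_\ell$ contain only the letter $1$. Resolvent entries on $\mathcal D$ are deterministically bounded by $N$, so bounds of type $\prec$ on polynomials in these entries pass to expectations.

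### A.1 Variance Profile (Lemma 1)

*Proof.* The entries $Z_c$, $c\in\mathcal I_p$, are independent with variance $p/(n\,\#c)$. The formula for $\sigma_{ab}^2$ follows from
$$
\frac{\#a\,\#b}{\#(a\sqcup b)}=\binom pk^{-1}\prod_i\binom{a_i+b_i}{a_i},\qquad \frac{n_p}{n_\ell}=\binom pk^{-1}\binom{n+p-1}k .
$$
The sum of the product over $a\in\mathcal I_k$ is the coefficient of $t^k$ in $(1-t)^{-n-\ell}$, namely $\binom{n+p-1}k$. Its sum over $b\in\mathcal I_\ell$ is likewise $\binom{n+p-1}\ell=\phi\binom{n+p-1}k$. ∎

We record the consequences used below. Write $ac\sim de$ if $a,c,d,e\in\mathcal J$ and $a\sqcup c=d\sqcup e\in\mathcal I_p$. Extending $\sigma_{ac}$ symmetrically,
$$
K_{ac,de}:=\mathbb E[M_{ac}M_{de}]=\sigma_{ac}\sigma_{de}\mathbf 1_{\{ac\sim de\}}\lesssim1/N .
$$
Each pair $(a,c)$ is equivalent to at most $2^p$ pairs $(d,e)$, and then $\omega_a\omega_c=\omega_d\omega_e=\phi^{-1/2}$. The sum of $\omega_c^2$ over either $\mathcal I_k$ or $\mathcal I_\ell$ equals $N$.

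For fixed $a$ and $e$, the relation $ac\sim de$ is a partial bijection between $c$ and $d$, and $c=d$ if and only if $a=e$. Moreover,
$$
\sum_{(c,d):\,ac\sim de}\omega_c\omega_d\lesssim Nn^{-1/2}\qquad\text{if }a\ne e. \tag{10}
$$
Indeed, if $|a|=|e|$, then $c$ must contain a prescribed letter, which holds for a proportion $O(1/n)$ of the multisets. If $|a|\neq|e|$, there are at most $N$ terms, each equal to $\phi^{-1/2}\lesssim n^{-1/2}$.

Define
$$
\|\mathbf B\|_*:=\max_{a,b}\frac{|B_{ab}|}{\omega_a\omega_b},\qquad \langle\mathbf B\rangle:=\frac1N\sum_{a\in\mathcal I_k}B_{aa},\qquad \mathcal S(\mathbf B)_{ae}:=\sum_{c,d}K_{ac,de}B_{cd}.
$$
Let $\mathbf B^\circ$ be obtained from $\mathbf B$ by subtracting from each diagonal block the multiple of the identity that makes it traceless. Then $\|\mathbf B^\circ\|_*\le2\|\mathbf B\|_*$, and
$$
|\mathcal S(\mathbf B)_{ae}|\lesssim\|\mathbf B\|_*,\qquad |\mathcal S(\mathbf B^\circ)_{ae}|\lesssim n^{-1/2}\|\mathbf B^\circ\|_*,\qquad \|\mathcal S(\mathbf B)\mathbf B'\|_*\lesssim\|\mathbf B\|_*\|\mathbf B'\|_* . \tag{11}
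$$
For $a\ne e$, the first two bounds follow from (10). For $a=e$, use $\mathcal S(\mathbf B)_{aa}=\sum_c\sigma_{ac}^2B_{cc}$ and the fact that $\sigma_{ac}^2$ is constant outside a proportion $O(1/n)$ of the indices $c$. The third bound follows by summing $\omega_c\omega_d\omega_e\omega_b=\omega_c^2\omega_a\omega_b$. Finally, (3) gives $\mathcal S(\boldsymbol\Omega)=\mathbf I$ for $\boldsymbol\Omega:=\operatorname{diag}(\omega_a^2)$.

### A.2 Deterministic Equivalent (Theorem 5)

*Step 1: the deterministic equation.* Let $\bar{\mathbf Q}:=\operatorname{diag}(m_a)$. From $1+\xi m+m^2=0$ one gets $\phi\tilde m=m-(\phi-1)/z$. Together with (3), this gives $z+\mathcal S(\bar{\mathbf Q})=-\bar{\mathbf Q}^{-1}$. On $\mathcal D$ we have $|m_a|\lesssim\omega_a$ and $\operatorname{Im}m_a\lesssim\omega_a^2(\rho+\eta)$.

Since $\xi\mp2=((z\mp1)^2-\phi)/z$, the explicit formula for $s_{\rm sc}$ yields
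$$
\begin{aligned}
&\beta:=|1-m^2|\asymp\min\big(1,|z-z_+|^{1/2}|z-z_-|^{1/2}\big),\\
&\rho\lesssim\eta/\sqrt{\kappa+\eta}\qquad\text{if }\kappa:=E-z_+\ge0\text{ and }\eta\lesssim1,\\
&m=-1+\sqrt{\xi-2}+O(|\xi-2|),\quad \xi-2=\chi(z-z_+)(1+O(n^{-1/2}))\qquad\text{if }|z-z_+|\le1 .
\end{aligned} \tag{12}
$$
Here $z_-=-2$ in the square case and $z_-=\sqrt\phi-1$ in the long case. The bound on $\rho$ is two-sided when $\kappa\lesssim1$.

*Step 2: the perturbed equation.* Let $\boldsymbol\Delta:=\mathbf Q-\bar{\mathbf Q}$. Since $\mathbf{MQ}=\mathbf I+z\mathbf Q$,
$$
\mathbf R:=\bar{\mathbf Q}\big(\mathbf{MQ}+\mathcal S(\mathbf Q)\mathbf Q\big)=-\boldsymbol\Delta+\bar{\mathbf Q}\mathcal S(\boldsymbol\Delta)(\bar{\mathbf Q}+\boldsymbol\Delta). \tag{13}
$$
Let $\partial_{ac}:=\sigma_{ac}\,\partial/\partial G_{a\sqcup c}$ for $|a|+|c|=p$. Then $\partial_{ac}M_{de}=K_{ac,de}$ and $\sum_c\partial_{ac}Q_{cb}=-(\mathcal S(\mathbf Q)\mathbf Q)_{ab}$. Gaussian integration by parts gives
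$$
\mathbb E[R_{ab}F]=m_a\,\mathbb E[\nabla_{ab}F],\qquad \nabla_{ab}:=\sum_cQ_{cb}\,\partial_{ac}. \tag{14}
$$

Put $s:=\langle\mathbf Q\rangle$, $\nu:=s-m$, $\Lambda:=\|\boldsymbol\Delta\|_*$ and $\Lambda_\circ:=\|\boldsymbol\Delta^\circ\|_*$. In the long case, the traces of the two diagonal blocks differ by $-(n_\ell-N)/z$, both for $\mathbf Q$ and for $\bar{\mathbf Q}$. Hence in all cases
$$
\boldsymbol\Delta=\nu\boldsymbol\Omega+\boldsymbol\Delta^\circ,\qquad \mathcal S(\boldsymbol\Delta)=\nu\mathbf I+\mathcal S(\boldsymbol\Delta^\circ).
$$
Insert this in (13). The term $\nu\bar{\mathbf Q}(\bar{\mathbf Q}+\nu\boldsymbol\Omega)$ is scalar on each block, so (11) gives
$$
\|\boldsymbol\Delta^\circ+\mathbf R^\circ\|_*\lesssim(\Lambda+n^{-1/2})\Lambda_\circ . \tag{15}
$$
By (3), $\langle\mathcal S(\boldsymbol\Delta^\circ)\rangle=0$. Therefore
$$
\langle\mathbf R\rangle-m\langle\mathcal S(\boldsymbol\Delta^\circ)\boldsymbol\Delta^\circ\rangle=-\nu(1-m^2-m\nu)=m(1+\xi s+s^2). \tag{16}
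$$

*Step 3: bounds on $\mathbf R$.* Let $L:=1+\Lambda$, $\tilde\Psi^2:=\Psi^2+\Lambda/(N\eta)$ and $\Theta:=\tilde\Psi+\Lambda_\circ^{3/2}$. The Ward identity reads
$$
\sum_c|Q_{cb}|^2=\eta^{-1}\operatorname{Im}Q_{bb}\lesssim N\omega_b^2\tilde\Psi^2. \tag{17}
$$
For any resolvent $\mathbf Q'=\mathbf Q(z')$,
$$
\nabla_{ab}Q'_{fh}=-\sum_{c,d,e}K_{ac,de}\,Q_{cb}\,Q'_{fd}\,Q'_{eh}. \tag{18}
$$
Take $z'\in\{z,\bar z\}$ and split the terms into three classes. Diagonal entries satisfy $|Q_{ff}|\lesssim L\omega_f$, and off-diagonal ones satisfy $|Q_{fd}|\le\Lambda_\circ\omega_f\omega_d$.

- (I) $d=f$ or $e=h$. If $d=f$, then $c$ and $e$ determine each other. Cauchy–Schwarz bounds the sum by $CN^{-1}|Q'_{ff}|\,\|\mathbf Q\mathbf e_b\|\,\|\mathbf Q'\mathbf e_h\|\lesssim L\tilde\Psi^2\omega_b\omega_f\omega_h$. The case $e=h$ is symmetric.
- (II) $d\ne f$, $e\ne h$ and $c=b$. There are $O(1)$ terms, each of size $O(L^3N^{-1}\omega_b\omega_f\omega_h)$.
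- (III) All three entries are off-diagonal. The sum is at most $CN^{-1}\Lambda_\circ^3\,\omega_b\omega_f\omega_h\sum_c\omega_c^2\lesssim\Lambda_\circ^3\,\omega_b\omega_f\omega_h$.

The vector field $\nabla:=m_a(\omega_a\omega_b)^{-1}\nabla_{ab}$ thus satisfies $\|\nabla\mathbf Q'\|_*\lesssim L^3\Theta^2$. The same bound holds almost everywhere for $\nabla\Lambda$ and $\nabla\Lambda_\circ$. It holds for $\nabla\tilde\Psi$ too, because $N\eta\tilde\Psi\ge1$.

Take $A:=R_{ab}/(\omega_a\omega_b)$ and $W:=L^4\Theta$. By (11) and (13), $|\nabla A|+|\nabla\bar A|\lesssim L^4\Theta^2$. Since $\Theta\lesssim L^{3/2}$, also $|\nabla W|\lesssim W^2$. So Lemma 4 applies.

For the average, let $\nabla_{\rm av}:=N^{-1}\sum_{a\in\mathcal I_k}\nabla_{aa}$. The equivalence classes have bounded size, so Cauchy–Schwarz and (17) give
$$
|\nabla_{\rm av}Q'_{fh}|\lesssim N^{-2}\Big(\sum_{a\in\mathcal I_k}\|\mathbf Q\mathbf e_a\|^2\Big)^{1/2}\|\mathbf Q'\mathbf e_f\|\,\|\mathbf Q'\mathbf e_h\|\lesssim\tilde\Psi^3\omega_f\omega_h .
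$$
By (16), the derivatives of $\langle\mathbf R\rangle$ and of its conjugate along $\nabla_{\rm av}$ are $O((\beta+\Lambda)\tilde\Psi^3)$. For $W^2:=(\beta+\Lambda+\tilde\Psi)\tilde\Psi^3$, we have $|\nabla_{\rm av}W|\lesssim\tilde\Psi^2W\le W^2$. So Lemma 4 applies to $\langle\mathbf R\rangle$ with the field $m\nabla_{\rm av}$.

Markov's inequality now yields
$$
\|\mathbf R\|_*\prec L^4\Theta,\qquad |\langle\mathbf R\rangle|\prec(\beta+\Lambda+\tilde\Psi)^{1/2}\tilde\Psi^{3/2}. \tag{19}
$$
All these quantities are polynomially Lipschitz in $z$, and $\tilde\Psi\ge N^{-1/2}$. A union bound over a fine grid makes (19) simultaneous on $\mathcal D$.

*Step 4: continuity.* Fix $\varepsilon<\delta/100$ and work on the event where (19) holds with the factor $N^\varepsilon$. We claim that
$$
\Lambda=T\Psi\ \text{ with }\ T\in\{N^{10\varepsilon},N^{30\varepsilon}\}\quad\Longrightarrow\quad\beta\asymp\Lambda .
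$$
Indeed, $\Psi\lesssim N^{-\delta/2}$, so the hypothesis gives $\Lambda\le N^{-3\varepsilon}$. Then (15) and (19) imply $\Lambda_\circ\lesssim N^\varepsilon\tilde\Psi$. As $\tilde\Psi^2\le2\Lambda^2/T$, we get $\Lambda_\circ=o(\Lambda)$ and $\Lambda/2\le|\nu|\le\Lambda$. Dividing (16) by $\nu$ and using (11) and (19),
$$
|1-m^2-m\nu|\lesssim N^{2\varepsilon}T^{-3/4}(\beta+\Lambda)=o(\beta+\Lambda).
$$
This gives $\beta\le2\Lambda=o(1)$. Hence $|m|\to1$, and the same inequality gives $\Lambda\lesssim\beta$. The claim follows.

Now fix $E$ and let $\eta$ decrease from $n^{2p}$, where $\Lambda\le2\phi/\eta\le\Psi$. As long as $\beta/\Psi\ge N^{20\varepsilon}$, the claim prevents $\Lambda/\Psi$ from reaching $N^{10\varepsilon}$. As $\eta$ decreases, $\Psi$ increases because $m$ is a Nevanlinna function, while $\beta$ decreases up to constants by (12). So once $\beta/\Psi$ has dropped to $N^{20\varepsilon}$, it stays $O(N^{20\varepsilon})$, and the claim prevents $\Lambda/\Psi$ from reaching $N^{30\varepsilon}$. This proves (7). Returning to (16) and (19), we also obtain
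$$
|\langle\mathbf R\rangle|+\beta|\nu|\prec\beta^{1/2}\Psi^{3/2}+\Psi^2. \tag{20}
$$

*Step 5: the largest eigenvalues.* Let $\mu_1\ge\mu_2\ge\cdots$ be the $N$ eigenvalues of $\mathbf Y$ in the square case, and its singular values taken with both signs in the long case. Then $s=(\chi N)^{-1}\sum_i(\mu_i-z)^{-1}$.

Take $\eta=N^{-2/3}$ and $\kappa=N^{-2/3+\varepsilon}$, with $\varepsilon$ small. For $z_++\kappa\le E\le n^{2p}$, (12) and (20) give $\operatorname{Im}s\prec N^{-1/3-\varepsilon/4}$. An eigenvalue at $E$ would give $\operatorname{Im}s\ge N^{-1/3}/2$. Since $\|\mathbf M\|_{\rm F}\le n^{2p}$ w.o.p., we get $\mu_1\le z_++\kappa$ w.o.p.

At $E=z_+-2\kappa$, (7) and (12) give $\operatorname{Im}s(E+\mathrm i\eta)\asymp\operatorname{Im}s(E+\mathrm i\kappa)\asymp\sqrt\kappa$. If $[E-\kappa,E+\kappa]$ contained at most one eigenvalue, we would have
$$
\operatorname{Im}s(E+\mathrm i\eta)\le\frac1{N\eta}+\frac{2\eta}\kappa\operatorname{Im}s(E+\mathrm i\kappa)=o(\sqrt\kappa).
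$$
So $\mu_2\ge z_+-3\kappa$ w.o.p. ∎

### A.3 Phase Transition (Theorem 6)

We use the determinant method, with error estimates as in Knowles and Yin (2013). Let $\theta:=\lambda/\sigma=\tau\phi^{1/4}$. Let $\mathbf M^\theta$ be the matrix (5) built from $\mathbf Y+\theta\mathbf e_x\mathbf e_y^\top$, and let $\mathbf Q^\theta$ be its resolvent.

The largest eigenvalue of $\mathbf M^\theta$ is $\hat\mu$, which is a convex function of $\theta$. It contributes $\chi^{-1}\hat\varpi/(\hat\mu-z)$ to $Q^\theta_{xx}$. By interlacing, $\hat\mu\ge\mu_2$, and at most one eigenvalue of $\mathbf M^\theta$ exceeds $\mu_1$.

For $D(z):=\det(\mathbf M^\theta-z)/\det(\mathbf M-z)$, Woodbury's formula gives
$$
Q^\theta_{xx}=\frac{Q_{xx}}D,\qquad D=\begin{cases}1+\theta Q_{xx}&\text{(square)},\\ (1+\theta Q_{xy})^2-\theta^2Q_{xx}Q_{yy}&\text{(long)}.\end{cases} \tag{21}
$$
Let $t(z):=\tau$ in the square case and $t(z):=-\theta^2\tilde m=\tau^2\sqrt\phi/(z+m)$ in the long case. When $\tau$, $\Lambda$ and $|z-z_+|$ are bounded,
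$$
D=1+t(z)Q_{xx}+O(n^{-1/4}\Lambda),\qquad t(z)=\tau^\chi+O\big(n^{-1/2}|z-z_+|^{1/2}\big). \tag{22}
$$

Put $D_0:=1+t(z)m$. For $\tau>1$ we have $D_0(z_\tau)=0$ and $-\chi m(z_\tau)/D_0'(z_\tau)=\varpi_\tau$. In the square case, this follows from $m(z_\tau)=-1/\tau$ and $m'=m^2/(1-m^2)$. In the long case, $r:=m\tilde m$ decreases from $\phi^{-1/2}$ to $0$ on $(z_+,\infty)$ and satisfies
$$
zm=-(1+\phi r),\qquad z\tilde m=-(1+r),\qquad z^2=1+\phi+\phi r+r^{-1}.
$$
So $r(z_\tau)=\theta^{-2}$ and $D_0'(z_\tau)=2z_\tau\theta^2/(\theta^4-\phi)$, which gives (8).

*Above the window.* Suppose $\tau-1\ge N^{-1/3+\varepsilon}$, and set $\kappa:=z_\tau-z_+\asymp(\tau-1)^2$. We first show that
$$
\Lambda\prec\Psi_0:=N^{-1/2}\kappa^{-1/4}\qquad\text{on the disc }|z-z_\tau|\le\kappa/2 . \tag{23}
$$
For $|\eta|\ge\eta_0:=N^{-1/2}\kappa^{1/4}$, this follows from (7) and (12). For $|\eta|<\eta_0$, note that w.o.p. no eigenvalue of $\mathbf M$ is within $\kappa/4\ge\eta_0$ of $E$. The spectral theorem then gives
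$$
|\partial_zQ_{ab}(z)|\lesssim\eta_0^{-1}\big(\operatorname{Im}Q_{aa}\operatorname{Im}Q_{bb}\big)^{1/2}(E+\mathrm i\eta_0)\prec\omega_a\omega_b\Psi_0/\eta_0 .
$$
Also $\|\partial_z\bar{\mathbf Q}\|_*\lesssim\kappa^{-1/2}=\Psi_0/\eta_0$. Integrating from $E+\mathrm i\eta_0$ proves (23).

Hence $D-D_0\prec\Psi_0$ on the disc. By Cauchy's estimate, $D'-D_0'\prec\Psi_0/\kappa$ on the disc of half the radius. Moreover $D_0'(z_\tau)\asymp\kappa^{-1/2}$ and $|D_0''|\lesssim\kappa^{-3/2}$. Since $\Psi_0\lesssim N^{-\varepsilon}\sqrt\kappa$, the function $D$ changes sign within $O_\prec(\Psi_0\sqrt\kappa)$ of $z_\tau$.

This zero is an eigenvalue of $\mathbf M^\theta$ above $\mu_1$, so it equals $\hat\mu$. Taking the residue in (21),
$$
\hat\varpi=-\chi Q_{xx}(\hat\mu)/D'(\hat\mu)=\varpi_\tau+O_\prec(\Psi_0).
$$
These are the bounds (9).

*Inside and below the window.* Suppose $\tau\le1+N^{-1/3+\varepsilon}$. Convexity bounds $\hat\mu$ by the larger of its values at $\tau=0$ and $\tau=1+N^{-1/3+\varepsilon}$. Together with $\hat\mu\ge\mu_2$, this gives $|\hat\mu-z_+|\le\eta:=N^{-2/3+3\varepsilon}$ w.o.p.

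At $z=z_++\mathrm i\eta$, (7) and (22) give $D=1+\tau^\chi m+o(\sqrt\eta)$. So $|D|\gtrsim\sqrt\eta$, by the imaginary part if $\tau\ge1/2$ and by the real part otherwise. Therefore $\hat\varpi\lesssim\eta|Q_{xx}^\theta|\lesssim\sqrt\eta$. Since $\varepsilon$ is arbitrary, (9) follows.

*The long side.* Suppose $\theta\sim\tau_{\rm r}\sqrt\phi$. The entries within one row or one column of $\mathbf Y$ are independent. So (3) gives $\|\mathbf Y\mathbf e_y\|\lesssim1$ and $\|\mathbf Y^\top\mathbf e_x\|^2\sim\phi$ w.o.p. Theorem 5 gives $\|\mathbf Y\|_{\rm op}^2\sim\phi$.

Applying $\mathbf Y^\top+\theta\mathbf e_y\mathbf e_x^\top$ to $\mathbf e_x$ and to $\hat{\mathbf u}$, we find
$$
\theta^2+\phi-o(\phi)\le\hat\mu^2\le\theta^2\hat\varpi+\phi+o(\phi).
$$
Hence $\hat\varpi\to1$ and $\hat\mu^2\sim\theta^2+\phi$. The identity $\hat\mu\langle\hat{\mathbf u}_{\rm r},\mathbf e_y\rangle=\theta\hat u_x+\hat{\mathbf u}^\top\mathbf Y\mathbf e_y$ gives the stated limit. ∎

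### A.4 Edge Eigenvalues of the Noise

Set $\psi:=N^{-1/3}$, $\epsilon_n:=n^{-1/6}$ and
$$
z=z_++\psi^2\zeta/\chi,\qquad \alpha_i:=\chi N^{2/3}(\mu_i-z_+),\qquad \mathsf s_n(\zeta):=\frac{s(z)+1}\psi=N^{1/3}+\sum_i\frac1{\alpha_i-\zeta}.
$$
In this subsection, all spectral parameters satisfy $|\zeta|\le T$ and $|\operatorname{Im}\zeta|\ge1/T$, where $1\le T\le N^{1/100}$. The symbol $\prec$ may also hide a fixed power of $T$. By (7), (12) and (20), we have $\Lambda+|m+1|\prec\psi$ and $\langle\mathbf R\rangle\prec\psi^2$.

**Lemma 9 (Decorrelation).** *For all $a,b,f,h\in\mathcal J$ with $a\notin\{f,h\}$,*
$$
\nabla_{ab}Q'_{fh}\prec\epsilon_n\psi^2\omega_b\omega_f\omega_h,\qquad \nabla_{ab}\,\mathsf s_n(\zeta')\prec\epsilon_n\psi\,\omega_b . \tag{24}
$$
*Let $F$ be a product of a bounded number of factors of the form $\mathsf s_n(\zeta')$ or $\Delta_{fh}(z')/(\psi\omega_f\omega_h)$, with $a\notin\{f,h\}$. If $a\ne b$, then $\mathbb E[\Delta_{ab}F]\prec\epsilon_n\psi\,\omega_a\omega_b$.*

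*Proof.* In (18), classes (II) and (III) contribute $O_\prec(\psi^3\omega_b\omega_f\omega_h)$. Consider the terms of class (I) with $d=f$. At most two of them have $c=b$ or $e=h$, and each of these is $O_\prec(N^{-1}\omega_b\omega_f\omega_h)$. Since $f\ne a$, (10) bounds the sum of the others by
$$
O_\prec\Big(N^{-1}\psi^2\omega_b\omega_f\omega_h\sum_{(c,e):\,ac\sim ef}\omega_c\omega_e\Big)=O_\prec\big(n^{-1/2}\psi^2\omega_b\omega_f\omega_h\big).
$$
The terms with $e=h$ are treated in the same way. This proves the first bound in (24). The second follows by averaging over $f=h\in\mathcal I_k$, using $\nabla_{ab}Q'_{aa}\prec\psi^2\omega_b$ for the single term $f=a$.

Finally, (15) gives $\Delta_{ab}=-R_{ab}+O_\prec(\epsilon_n\psi\omega_a\omega_b)$ for $a\neq b$. We conclude by (14) and (24). ∎

**Proposition 10 (Airy Limit).** *For every fixed $r$, $(\alpha_1,\dots,\alpha_r)\Rightarrow(\mathfrak a_1,\dots,\mathfrak a_r)$. Moreover, there is $\varepsilon_0>0$ such that, for $\operatorname{Re}\zeta\ge0$, $H:=\operatorname{Im}\zeta\ge1$ and $|\zeta|\le n^{\varepsilon_0}$,*
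$$
\mathbb E|\mathsf s_n(\zeta)^2-\zeta|^4\lesssim1,\qquad \mathbb E(\operatorname{Im}\mathsf s_n(\zeta))^4\lesssim H^4/|\zeta|^2 . \tag{25}
$$

*Proof. Step 1: loop equations.* Let $F$ be as in Lemma 2. By (14) and (16),
$$
\mathbb E\big[\big(1+\xi s+s^2+\langle\mathcal S(\boldsymbol\Delta^\circ)\boldsymbol\Delta^\circ\rangle\big)F\big]=\psi^{-1}\sum_j\mathbb E\big[\partial_jF\;\nabla_{\rm av}s(z_j)\big]. \tag{26}
$$
By (12),
$$
1+\xi s+s^2=(s+1)^2+(\xi-2)s=\psi^2\big(\mathsf s_n^2-\zeta+O_\prec(\epsilon_n)\big).
$$

In the following sums, $a,f\in\mathcal I_k$ and $c\in\mathcal I_\ell$. Call $(a,c)$ *generic* if $a\sqcup c$ has $p$ distinct letters. Non-generic pairs form a proportion $O(1/n)$. For generic pairs, the nonzero values of $K_{ac,de}$ are all equal to $(1+O(1/n))/N$. The sum
$$
\langle\mathcal S(\boldsymbol\Delta^\circ)\boldsymbol\Delta^\circ\rangle=N^{-1}\sum_{a,c,d,e}K_{ac,de}\,\Delta^\circ_{cd}\,\Delta^\circ_{ea}
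$$
has $O(N^2\phi)$ terms, each $O_\prec(N^{-2}\phi^{-1}\psi^2)$. So non-generic pairs can be removed or restored at a cost $O_\prec(\psi^2/n)$. For generic pairs there are three cases.

- $(d,e)=(a,c)$. The product is $Q_{ac}^2$.
- $(d,e)=(c,a)$. The product is $\Delta^\circ_{cc}\Delta^\circ_{aa}$, whose sum over all $(a,c)$ is zero.
- Otherwise, $a\notin\{c,d,e\}$ and $c\neq d$. Lemma 9 gains a factor $\epsilon_n$ in $\mathbb E[\Delta_{ae}\Delta_{cd}F]$.

Thus in (26) we may replace $\langle\mathcal S(\boldsymbol\Delta^\circ)\boldsymbol\Delta^\circ\rangle$ by $N^{-2}\sum_{a,c}Q_{ac}^2$, with error $O_\prec(\epsilon_n\psi^2)$.

Next, with $\mathbf Q'=\mathbf Q(z_j)$,
$$
\nabla_{\rm av}s(z_j)=-N^{-2}\sum_{a,f,c,d,e}K_{ac,de}\,Q_{ca}\,Q'_{fd}\,Q'_{ef}.
$$
There are $O(N^3\phi)$ terms. Those without a diagonal entry are $O_\prec(N^{-3}\phi^{-1}\psi^3)$, and each diagonal entry costs a further factor $\psi^{-1}$. A proportion $O(N^{-1})$ of the terms has one diagonal entry. A proportion $O(N^{-2})$ has two or three, since $a$ or $f$ then determines all indices up to $O(1)$ choices. The terms with diagonal entries therefore total $O_\prec(\psi^5)$.

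Among the other terms, those with $f=a$ or with $(a,c)$ non-generic total $O_\prec(\psi^3/n)$. In each remaining term, either $(d,e)\in\{(a,c),(c,a)\}$, or $a\notin\{c,d,e,f\}$ and Lemma 9 applies. Thus in (26) we may replace $\nabla_{\rm av}s(z_j)$ by $-2N^{-3}\sum_{a,f,c}Q_{ac}Q'_{cf}Q'_{fa}$, again with error $O_\prec(\epsilon_n\psi^2)$.

It remains to check that
$$
\frac1{N^2}\sum_{a,c}Q_{ac}^2=\psi^2\big(\mathsf s_n'(\zeta)+O_\prec(\epsilon_n)\big),
$$
$$
\frac1{N^3}\sum_{a,f,c}Q_{ac}Q'_{cf}Q'_{fa}=\psi^3\Big(\sum_i\frac1{(\alpha_i-\zeta)(\alpha_i-\zeta_j)^2}+O_\prec(\epsilon_n)\Big).
$$
In the square case these are exact identities. In the long case, use the singular vectors of $\mathbf Y$ as bases. The upper left and upper right blocks of $\mathbf Q$ then have coefficients
$$
\tfrac12\big[(\mu_i-z)^{-1}\mp(\mu_i+z)^{-1}\big]=N^{2/3}(\alpha_i-\zeta)^{-1}+O(1),\qquad i\le N .
$$
The errors are bounded by Cauchy–Schwarz and $\sum_i|\alpha_i-\zeta|^{-2}=\operatorname{Im}\mathsf s_n/\operatorname{Im}\zeta\prec1$. The $N$ points with $\mu_i\le0$ are at distance at least $N^{2/3}$ from $\zeta$ and are negligible.

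Dividing (26) by $\psi^2$, we conclude that (4) is $O(T^Cn^{-1/7})$. Lemma 2 gives vague convergence to the Airy$_1$ process.

*Step 2: moments and tightness.* The use of loop equations for moment bounds follows Bourgade et al. (2022), and Ma et al. (2026) use it for tightness of the largest point. Let $P:=\mathsf s_n(\zeta)^2-\zeta$ and $J:=\operatorname{Im}\mathsf s_n(\zeta)/H$. Then $|\mathsf s_n'|\le J$ and $\sum_i|\alpha_i-\zeta|^{-3}\le J$.

Apply Step 1 to $F=P\bar P^2$, which is a polynomial in $\mathsf s_n(\zeta)$ and $\mathsf s_n(\bar\zeta)$. For $T=n^{\varepsilon_0}$ with $\varepsilon_0$ small,
$$
\mathbb E|P|^4\lesssim1+\mathbb E\big[J|P|^3+|\mathsf s_n|J|P|^2\big].
$$
Let $V:=\min_\pm|\mathsf s_n\pm\sqrt\zeta|$, so that $V\le\min(|P|^{1/2},|P||\zeta|^{-1/2})$. Since $\operatorname{Im}\sqrt\zeta\le H|\zeta|^{-1/2}$, we have
$$
J\le|\zeta|^{-1/2}+V,\qquad |\mathsf s_n|\le|\zeta|^{1/2}+V .
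$$
Hence $J\le1+|P|^{1/2}$ and $|\mathsf s_n|J\lesssim1+|P|$. This gives $\mathbb E|P|^4\lesssim\mathbb E(1+|P|)^{7/2}$, and so $\mathbb E|P|^4\lesssim1$. The bound $J\le|\zeta|^{-1/2}(1+|P|)$ completes (25).

A point $\alpha_i\in[j,j+1]$ forces $\operatorname{Im}\mathsf s_n(j+\mathrm i)\ge1/2$. By (25), this has probability $O(j^{-2})$ for $1\le j\le n^{\varepsilon_0}-1$. Larger points are excluded by Theorem 5. So $\alpha_1$ is tight from above, and vague convergence implies convergence of the largest points. ∎

### A.5 Edge Eigenvectors of the Noise

Let $\mathbf u_i$ be the unit eigenvector, or left singular vector, of $\mathbf Y$ associated with $\mu_i$. The function $\mathcal G_n(\zeta):=(Q_{xx}(z)+1)/\psi$ is Nevanlinna, with measure $\sum_iN\langle\mathbf u_i,\mathbf v^{\odot k}\rangle^2\delta_{\alpha_i}$.

**Proposition 11 (Airy–Green Limit).** *Jointly, $(\alpha_i,N\langle\mathbf u_i,\mathbf v^{\odot k}\rangle^2)_i\Rightarrow(\mathfrak a_i,g_i^2)_i$ in finite-dimensional distributions and $\mathcal G_n\Rightarrow\mathcal G$ locally uniformly on $\mathbb C\setminus\mathbb R$.*

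*Proof. Step 1: Gaussian weights.* Let $\mathbf B$ be the $\mathcal I_k\times\mathcal I_k$ block of $\psi^2\operatorname{Im}\mathbf Q$ at $\zeta=\mathrm i$. All its entries are $O_\prec(1/N)$. By Lemma 9, for distinct $a,b,f,h$,
$$
\mathbb EB_{ab}\prec\epsilon_n/N,\qquad \mathbb E[B_{ab}B_{fh}]\prec\epsilon_n/N^2 .
$$
The spectral theorem gives $\mathbf u_i\mathbf u_i^\top\preceq(1+\alpha_i^2)\mathbf B$.

View $\mathbf u=\mathbf u_i$ as a symmetric tensor and $\mathbf B$ as a matrix indexed by $[n]^k$. This changes their entries by bounded factors. Partial traces preserve the positive semidefinite order, and the Frobenius norm is monotone on positive semidefinite matrices. So for $1\le j<k$,
$$
\|\operatorname{Mat}_j(\mathbf u)\operatorname{Mat}_j(\mathbf u)^\top\|_{\rm F}^2\le(1+\alpha_i^2)^2\sum_{\boldsymbol i,\boldsymbol i'\in[n]^j}\ \sum_{\boldsymbol l,\boldsymbol l'\in[n]^{k-j}}B_{\boldsymbol i\boldsymbol l,\,\boldsymbol i'\boldsymbol l}\,B_{\boldsymbol i\boldsymbol l',\,\boldsymbol i'\boldsymbol l'} .
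$$
For $1\le j\le k/2$, the $j$-fold trace $u^{(j)}_{\boldsymbol i}:=\sum_{\boldsymbol l\in[n]^j}u_{\boldsymbol i\boldsymbol l\boldsymbol l}$ similarly satisfies
$$
\|\mathbf u^{(j)}\|^2\le(1+\alpha_i^2)\sum_{\boldsymbol i\in[n]^{k-2j}}\ \sum_{\boldsymbol l,\boldsymbol l'\in[n]^j}B_{\boldsymbol i\boldsymbol l\boldsymbol l,\,\boldsymbol i\boldsymbol l'\boldsymbol l'} .
$$
These two sums are nonnegative and have $O(N^2)$ and $O(N)$ terms, respectively. In all but a proportion $O(1/n)$ of the terms, the summation letters are distinct, and hence so are the multisets indexing $\mathbf B$. Both sums therefore have expectation $O_\prec(\epsilon_n)$. For fixed $i$, $\alpha_i$ is tight, so both left-hand sides tend to zero in probability.

By rotational invariance, we may compute the joint law of the eigenvalues and overlaps with $\mathbf v=\mathbf g/\|\mathbf g\|$, where $\mathbf g$ is a standard Gaussian vector independent of $\mathsf Z$. The Hermite expansion reads
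$$
\langle\mathbf u,\mathbf g^{\otimes k}\rangle=I_k(\mathbf u)+\sum_{1\le j\le k/2}\frac{k!}{2^jj!\,(k-2j)!}\,I_{k-2j}(\mathbf u^{(j)}).
$$
The lower-order terms vanish in probability, and $N/\|\mathbf g\|^{2k}\to1/k!$. Lemma 3, applied conditionally on $\mathsf Z$, shows that the variables $\sqrt N\langle\mathbf u_i,\mathbf v^{\odot k}\rangle$ converge to independent standard Gaussians, independent of the eigenvalues.

*Step 2: normalization at infinity.* Return to $\mathbf v=\mathbf e_1$ and fix $\zeta=\mathrm iH$ with $H\ge1$. Let $U:=\mathcal G_n-\mathsf s_n=\Delta^\circ_{xx}/\psi$. By (15) and (20), $U=-R_{xx}/\psi+O_\prec(\epsilon_n)$. Then (14) and (24) give
$$
\mathbb E|U|^2=-m\psi^{-2}\,\mathbb E[\nabla_{xx}Q_{xx}(\bar z)]+o(1).
$$
In (18), classes (II) and (III) are $O_\prec(\psi^3)$. Class (I) is at most $C|Q_{xx}|\operatorname{Im}Q_{xx}/(N\eta)$, which is $O(\psi^2\operatorname{Im}\mathcal G_n/H)$ w.o.p. Therefore
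$$
\mathbb E|U|^2\lesssim H^{-1}\big(\mathbb E\operatorname{Im}\mathsf s_n+\mathbb E|U|\big)+o(1),
$$
with a constant independent of $H$. By (25), $\mathbb E\operatorname{Im}\mathsf s_n\lesssim\sqrt H$. Also $|\mathsf s_n-\sqrt\zeta|\le|\mathsf s_n^2-\zeta|/\operatorname{Im}\sqrt\zeta$. Hence
$$
\limsup_{n\to\infty}\mathbb E\big|\mathcal G_n(\mathrm iH)-\sqrt{\mathrm iH}\big|^2\lesssim H^{-1/2}.
$$
In particular $(\mathcal G_n)$ is tight. By Step 1, any joint subsequential limit has measure $\sum_ig_i^2\delta_{\mathfrak a_i}$. By Fatou's lemma, it has the normalization that defines $\mathcal G$. ∎

### A.6 Limit Laws (Theorem 7)

Write $t:=\tau^\chi$ and let $\hat\alpha_i$ be the rescaled eigenvalues of the spiked model. By (21) and (22),
$$
N^{1/3}D=t\,\mathcal G_n-w_n+\mathcal E_n,\qquad N^{1/3}+\sum_i\frac1{\hat\alpha_i-\zeta}=\mathsf s_n-\partial_\zeta\log D, \tag{27}
$$
where $\mathcal E_n\to0$ locally uniformly on $\mathbb C\setminus\mathbb R$, in probability. The functions $\mathsf s_n$ are tight by (25).

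For (a) and (b), we pass to a subsequence and use Skorokhod's representation. We may thus assume that $\mathcal E_n$, $\mathcal G_n$, $\mathsf s_n$ and the largest points $\alpha_i$ converge almost surely. The limit $\mathsf s$ of $\mathsf s_n$ has measure $\sum_i\delta_{\mathfrak a_i}$.

*Proof of (b).* The second function in (27) converges to $\mathsf s-\mathcal G'/(\mathcal G-w)$. The poles at the $\mathfrak a_i$ cancel, so its measure is the counting measure of the roots of $\mathcal G=w$. For large $n$, exactly one $\hat\alpha_i$ therefore lies in a small neighborhood of $\mathcal T_w>\mathfrak a_1$. By interlacing it is $\hat\alpha_1$, so $\hat\alpha_1\to\mathcal T_w$.

The measure of $\zeta\mapsto\psi Q^\theta_{xx}$ has mass $N^{1/3}\hat\varpi$ at $\hat\alpha_1$. By (21) and (27), this function converges to $1/(w-\mathcal G)$, whose measure has mass $1/\mathcal G'(\mathcal T_w)$ at $\mathcal T_w$. ∎

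*Proof of (a).* Now $\partial_\zeta\log D\to0$, so $\sum_i\delta_{\hat\alpha_i}\to\sum_i\delta_{\mathfrak a_i}$ vaguely. By convexity, $\hat\alpha_1$ is at most the larger of its values at $\tau=0$ and $\tau=1$. It is thus tight from above by Proposition 10 and (b). Hence $\hat\alpha_1\to\mathfrak a_1$ in probability.

Next, $D/(1-t)\to1$, and (21) and (27) give
$$
N^{1/3}(1-t)^2\Big(Q^\theta_{xx}+\frac1{1-t}\Big)=\frac{1-t}D\,(\mathcal G_n+\mathcal E_n)\longrightarrow\mathcal G .
$$
The measure of the left-hand side has mass $N(1-t)^2\hat\varpi$ at $\hat\alpha_1$. This mass therefore converges to $g_1^2$. ∎

*Proof of (c).* Take $z=z_\tau+\mathrm iN^{-1/2}$ and $U:=\sqrt N\operatorname{Re}\Delta_{xx}(z)$. Let $m_*:=-\tau_\infty^{-\chi}$ be the limit of $m(z_\tau)$, so that $\varpi=1-m_*^2$. By (23) and Cauchy's estimate, $\boldsymbol\Delta$ varies by $O_\prec(1/N)$ in the norm $\|\cdot\|_*$ between $z$, $\bar z$, $z_\tau$ and $\hat\mu$.

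Expand $D(\hat\mu)=0$ using (22), $t(z_\tau)=-1/m(z_\tau)$ and $D_0'(z_\tau)=-\chi m(z_\tau)/\varpi_\tau$. This gives
$$
\chi\sqrt N(\hat\mu-z_\tau)=-\varpi_\tau\,m(z_\tau)^{-2}\,U+O_\prec(n^{-1/4}). \tag{28}
$$
Here $\beta\asymp1$ and $\Psi\asymp N^{-1/2}$. So (15) and (20) give $U=-\sqrt N\operatorname{Re}R_{xx}+O_\prec(n^{-1/4})$.

We evaluate (18) for $a=b=f=h=x$ and $z'\in\{z,\bar z\}$. If $c=x$, which occurs only in the square case, then $d=e=x$. If $c\ne x$, every term with $(d,e)\notin\{(x,c),(c,x)\}$ is in class (III), and these terms total $O_\prec(N^{-3/2})$. By (3), $N\sigma_{xx}^2\to\binom pk$ in the square case, and $N\sigma_{xc}^2=1+O(1/n)$ outside a proportion $O(1/n)$ of the indices $c$. Hence, w.o.p.,
$$
-N\nabla_{xx}Q'_{xx}=2m_*\sum_{c\in\mathcal I_\ell\setminus\{x\}}Q_{xc}^2+\binom pk m_*^3\,\mathbf 1_{\{k=\ell\}}+o(1).
$$
In the square case, the sum equals $\partial_zQ_{xx}-Q_{xx}^2$, which tends to $m_*^2/\varpi-m_*^2$. In the long case, the singular value decomposition shows that it equals $\frac12(\partial_zQ_{xx}+Q_{xx}/z)$, which tends to $m_*^2/\varpi$. In both cases,
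$$
-Nm\nabla_{xx}Q'_{xx}\longrightarrow V:=m_*^4\,(2/\varpi+b_{p,k}).
$$
By (14), $\mathbb E[U\varphi(U)]-V\,\mathbb E\varphi'(U)\to0$ for every bounded $C^1$ function $\varphi$ with bounded derivative. Stein's characterization of the Gaussian law gives $U\Rightarrow\mathcal N(0,V)$. With (28), the limiting variance is $\varpi^2V/m_*^4=2\varpi+b_{p,k}\varpi^2$. ∎

## Appendix B. Recursive Unfolding (Theorem 8)

Take $z=z_\tau+\mathrm i\eta$ with $\eta=n^{-1/2}$. Since $N\gtrsim n^2$, Theorem 6 gives $|\hat\mu-z|\le2\eta$ w.o.p. By (12),
$$
\eta\lesssim\rho\lesssim n^{-1/4},\qquad \Psi^2\asymp\frac{\rho}{N\eta}\lesssim\frac{\rho^2}n .
$$

*Step 1: the mean resolvent.* We have $\operatorname{Re}t(z)=\tau^\chi+o(1)$ and $\operatorname{Im}t(z)=o(\rho)$. So (22) gives $|D|\gtrsim\rho$ w.o.p., by the imaginary part if $\tau\ge1/2$ and by the real part otherwise.

Let $a,b\in\mathcal I_k\setminus\{x\}$. By Woodbury's formula, $D\,(Q_{ab}-Q^\theta_{ab})$ equals $\theta Q_{ax}Q_{xb}$ in the square case, and
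$$
\theta(1+\theta Q_{xy})(Q_{ax}Q_{yb}+Q_{ay}Q_{xb})-\theta^2Q_{yy}Q_{ax}Q_{xb}-\theta^2Q_{xx}Q_{ay}Q_{yb}
$$
in the long case. Hence $Q^\theta_{ab}-Q_{ab}\prec\Psi^2/\rho\asymp1/(N\eta)$.

Since $\mathbb E\mathbf R=0$, (11) and (13) give
$$
\|\mathbb E\boldsymbol\Delta-\bar{\mathbf Q}\mathcal S(\mathbb E\boldsymbol\Delta)\bar{\mathbf Q}\|_*\prec\Psi^2 .
$$
The off-diagonal part of $\mathcal S(\mathbb E\boldsymbol\Delta)$ depends only on the off-diagonal part of $\mathbb E\boldsymbol\Delta$, and (10) gains a factor $n^{-1/2}$ there. So $\mathbb EQ_{ab}\prec\Psi^2$ for $a\ne b$.

The matrix $(\mathbb E\operatorname{Im}Q^\theta_{ab})_{a,b\in\mathcal I_k\setminus\{x\}}$ therefore has diagonal entries $O(\rho)$ and off-diagonal entries $O_\prec(1/(N\eta))$.

The law of $\mathsf X$ is invariant under changing the sign of any of the coordinates $2,\dots,n$. So the $(a,b)$ entry vanishes unless every letter other than $1$ has even multiplicity in $a\sqcup b$. This leaves $O(n^{k/2})=O(\sqrt N)$ entries per row. The operator norm of this matrix is thus $O(\rho)+O_\prec(N^{-1/2}/\eta)=O(n^{-1/4})$. By the Ward identity,
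$$
\mathbb E\|\mathbf Q^\theta\mathbf w\|^2\lesssim n^{1/4}\qquad\text{for all real }\mathbf w\text{ supported on }\mathcal I_k\setminus\{x\}\text{ with }\|\mathbf w\|\le1 .
$$

*Step 2: uniformity over product vectors.* A variation $\mathrm dG$ of the Gaussian variables changes $\mathbf M$ by $O(N^{-1/2}\|\mathrm dG\|)$ in Frobenius norm. Since $\mathrm d(\mathbf Q^\theta\mathbf w)=-\mathbf Q^\theta(\mathrm d\mathbf M)\mathbf Q^\theta\mathbf w$, the function $\log\|\mathbf Q^\theta\mathbf w\|$ is Lipschitz with constant $O(N^{-1/2}/\eta)=O(n^{-(k-1)/2})$, for every $\mathbf w\neq0$. Gaussian concentration around the median and Step 1 give, for a large constant $C$,
$$
\mathbb P\big(\|\mathbf Q^\theta\mathbf w\|>Cn^{1/8}\big)\le\exp(-10\,n^{k-1}).
$$
Apply this to the projections $\mathbf w$ of $\mathbf w_1\otimes\mathbf w_2$ onto $\mathrm{Sym}^k(\mathbb R^n)$, where $\mathbf w_1$ and $\mathbf w_2$ range over $1/4$-nets of the unit spheres of $\mathbf v^\perp$ and $(\mathbb R^n)^{\otimes(k-1)}$. These projections have $w_x=0$, and there are at most $81^{n^{k-1}}$ of them.

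By a union bound and bilinearity, w.o.p. $\|\mathbf Q^\theta\mathbf w\|\le2Cn^{1/8}$ for all unit vectors $\mathbf w_1\perp\mathbf v$ and $\mathbf w_2$. Consequently,
$$
|\langle\hat{\mathbf u},\mathbf w_1\otimes\mathbf w_2\rangle|\le\sqrt\chi\,|\hat\mu-z|\,\|\mathbf Q^\theta\mathbf w\|\lesssim n^{-3/8}.
$$
In other words, $\|(\mathbf I-\mathbf v\mathbf v^\top)\operatorname{Mat}_1(\hat{\mathbf u})\|_{\rm op}\lesssim n^{-3/8}$.

*Step 3: conclusion.* The largest singular value of $\operatorname{Mat}_1(\hat{\mathbf u})$ is at least $\sqrt{\hat\varpi}$. Projecting the singular vector equation onto $\mathbf v^\perp$ gives $\sqrt{\hat\varpi}\,\|(\mathbf I-\mathbf v\mathbf v^\top)\hat{\mathbf v}\|\lesssim n^{-3/8}$, which is the stated bound.

If $\liminf\tau>1$, then $\hat\varpi\gtrsim1$ w.o.p. by Theorem 6. If $k=2$ and $w_n\to w\in\mathbb R$, then $n^{2/3}\hat\varpi$ converges in law to a positive random variable by Theorem 7(b). In that case $1-\langle\hat{\mathbf v},\mathbf v\rangle^2=O(n^{-1/12})$ in probability. ∎
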